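# How Many Rounds Does Effective Learning Take? Thresholds in Large Random Stackelberg Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who commits to a dynamic policy can often profit from learning about a fully strategic follower. Existing guarantees either give a small improvement or need a long horizon. We ask how many rounds the leader needs to obtain her *first-best* payoff when the game is large and the follower's private payoffs are random. In the uniform random model the answer is exactly three. With many follower types, one round gives her 1/2, and so does the best menu with communication. Two rounds give at most 11/12 per round. Three rounds give $1-o(1)$, however many types there are. More generally, a single prior-independent policy keeps play inside any dense set of outcomes, against any i.i.d. log-concave payoffs. For sparse sets we find a threshold. If each of the leader's $n$ actions wins against $\Delta$ responses, then winning all $T$ rounds requires $\Delta=\Omega(n^{1/(T-1)})$, and for payoffs with exponential tails this is tight up to a logarithm. The lower bounds follow from a *No Prediction Theorem*: $k$ rounds of observation improve the leader's ability to predict a previously unplayed action by a factor of at most about $k+1$.

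## 1 Introduction

A seller who faces the same patient buyer every day gains nothing by adapting her prices to his purchases. Albert, Dawkins, Han and Xu [1] argue that this is a peculiarity of pricing. They study dynamic Bayesian Stackelberg games whose follower types are drawn at random, and ask whether a policy that learns can beat the best static strategy.

Their construction waits until imitating another type has become too expensive, and then changes the leader's strategy in the final round. The wait depends on the follower's payoff gaps, and the gain is at most one round's payoff. This leaves open both how much can be gained and how soon. We therefore ask:

> *How many rounds does a leader need to get her best possible payoff from a strategic follower whose payoffs she does not know?*

It is not clear that any number suffices. Threats can control the early rounds, but in the last round the follower simply best responds. To do well there the leader must know what he will play. She must also find this out without giving up any earlier round, from a follower who knows how the information will be used.

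### 1.1 Contributions

Our first contribution is a policy that observes the follower for two rounds and then plays a fixed strategy. In an $n\times n$ game it keeps every round inside any prescribed set of $\Omega(n^2)$ outcomes with high probability (Theorem 1). It uses no information about the type set or the prior.

Our second contribution is a limit on all policies (Theorem 2). The leader can predict that the follower will repeat an action, but she can predict little else. It follows that two rounds are not enough. It also leads to the threshold $\Delta\approx n^{1/(T-1)}$ for sparse games (Theorem 3).

Finally, we show that communication has no value when types are numerous (Theorem 4). Albert et al. close by asking whether the optimal dynamic policy strictly beats the optimal menu in random games. For large games with sufficiently many types it does, by a factor approaching two.

The table collects these results for the model simulated in [1], with a uniform prior and all payoffs independent and uniform on $[0,1]$. The values hold up to $o(1)$, with probability $1-o(1)$, as $n\to\infty$.

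| Protocol | Leader utility per round | Number of types |
|---|---|---|
| One round | $1/2$ | at least $n^2$ |
| Best randomized menu | $1/2$ | sufficiently large given $n$ |
| Two rounds | between $3/4$ and $11/12$ | at least $n^3$ |
| Three or more rounds | $1$ | any |

### 1.2 Related Work

The model, the First-$k$ policies and the comparison with menus are taken from [1]. That paper also shows that dynamic policies come within $O(\sqrt{\log|\Theta|/(T\delta^2)})$ of the best menu, where $\Theta$ is the type set and $\delta$ is an inducibility gap. Our guarantee involves neither parameter, and its benchmark is the leader's first best.

#### 1.2.1 Commitment in Repeated Games

Collina, Arunachaleswaran and Kearns [9] compute nearly optimal finite-horizon commitments against a known follower, using threats and final rewards in the manner of Benoît and Krishna [7]. Example 1 below uses the same device. Arunachaleswaran, Collina and Schneider [5] treat an unknown follower as $T\to\infty$. In both papers the guarantees improve with the horizon, and a constant number of rounds can be written off. We keep the horizon constant. Other work on learning to commit assumes an impatient follower [13] or a new type in each round [8].

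#### 1.2.2 Other Related Work

Large random games have been studied for dominance solvability [2] and for their zero-sum value [10]. Kamenica and Lin [15] study the value of commitment in communication under random preferences. Jackson and Sonnenschein [14] overcome incentive constraints by linking many independent decisions, whereas here there is one persistent type and as few as three decisions. Letting an agent choose from a set that the principal approves is the idea behind delegated project choice [4]. Our difficulty is that the leader cannot enforce the choice at the end.

## 2 Preliminaries and Problem Setup

### 2.1 Dynamic Bayesian Stackelberg Games

The leader (she) and the follower (he) each have action set $[n]$. Her payoff matrix is $R\in[0,1]^{n\times n}$ and his is $C\in\mathbb R^{n\times n}$, with columns $R_j$ and $C_j$. When she plays a mixed strategy $x$ and he responds with $j$, they receive $U(x,j)=x\cdot R_j$ and $x\cdot C_j$. His matrix is $C^\theta$, for a private type $\theta\in\Theta$ drawn once from a prior $\mu$.

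A *policy* $\pi$ specifies a mixed strategy $x^t=\pi(j_1,\dots,j_{t-1})$ for each round $t\le T$. The follower sees $\pi$ and chooses the responses that maximize his total payoff, breaking ties in the leader's favor. Her optimal expected total is $U^{\mathrm{DSE}}$, and $U^{\mathrm{BSE}}$ is its value when $T=1$.

A *First-$k$ policy* repeats $x^{k+1}$ in all of the last $T-k$ rounds, whatever the follower does in them. Every policy is a First-$(T-1)$ policy.

### 2.2 Random Games

In a *random game*, $R$, $\Theta$ and $\mu$ are fixed and the matrices $C^\theta$ are drawn independently from a distribution $f$. We assume the following throughout.

**Assumption 1.** *Under $f$, the columns of $C$ are i.i.d. and have a density on $\mathbb R^n$.*

The upper bounds need nothing more. Our constructions take the entries of $C$ to be i.i.d. with a law $F$ that does not depend on $n$. We write "w.h.p." for "with probability $1-o(1)$ as $n\to\infty$".

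In the *population game*, the follower's matrix is drawn directly from $f$. Let $u_f(\pi)$ be the leader's expected total there, and let $U_f(T)=\sup_\pi u_f(\pi)$.

A response sequence determines the matrix $\phi=\sum_t x^te_{j_t}^\top$, and the two totals are $\langle\phi,R\rangle$ and $\langle\phi,C\rangle$. Distinct matrices $\phi$ almost surely give the follower distinct totals. Hence $u_f$ does not depend on tie-breaking, and in the population game we break ties by a fixed order on histories.

By symmetry, the best response to a fixed $x$ is uniform on $[n]$. Therefore
$$U_f(1)=\bar r:=\max_i\frac1n\sum_jR_{ij}.$$

The next lemma, proved in Appendix A, transfers our bounds for the population game to games with polynomially many types.

**Lemma 1.** *Fix $T$. Let $\mu$ be uniform and $|\Theta|\ge n^{T+1}$. Then w.h.p. the utility of every policy $\pi$ in the random game is within $o(1)$ of $u_f(\pi)$, uniformly in $\pi$, $R$ and $f$.*

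## 3 Learning in Three Rounds

We begin with what commitment achieves without learning.

**Example 1 (Commitment alone).** Let all payoffs be i.i.d. uniform on $[0,1]$, and fix $T\ge2$ and $\varepsilon>0$. For $T-1$ rounds the leader mixes uniformly over the rows with $R_{i1}\ge1-\varepsilon$. In the last round she plays row 1 if every response was action 1, and otherwise mixes uniformly over all rows.

W.h.p. every response to either mixture pays the follower $1/2+o(1)$, while his best response to row 1 pays $1-o(1)$. He therefore complies. As $\varepsilon$ is arbitrary, $U_f(T)\ge T-1/2-o(1)$.

Nothing better is possible without learning. If the last strategy played does not depend on the type, the last round is worth at most $\bar r=1/2+o(1)$.

Now let $G\subseteq[n]^2$ be any set of outcomes. We say that play *stays in $G$* if $(i,j_t)\in G$ for every round $t$ and every $i$ in the support of $x^t$.

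**Theorem 1.** *Fix $p>0$ and $T\ge3$. For all large $n$ and every $G$ with $|G|\ge pn^2$, there is a First-2 policy with the following property. If the entries of $C$ are i.i.d. with any log-concave density $F$, then w.h.p. play stays in $G$ under every best response. The bound on the failure probability depends only on $n$, $p$, $T$ and $F$.*

Uniform, Gaussian, exponential and Gumbel payoffs are all covered. The policy has three phases.

1. **Choice.** The leader offers a slowly growing number of options. Each consists of a mixture of three rows and a set of approved responses, all in $G$. The follower's first action names an option. Her first strategy is spread over so many rows that this action has almost no effect on his first payoff.
2. **Verification.** She plays the chosen mixture. If his response is not approved, she mixes over all rows from then on.
3. **Exploitation.** Otherwise she repeats the mixture, with no further threats.

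Because of the second phase, the follower favors an option whose best *approved* response is exceptionally good for him. With enough options, that response is better than all the unapproved ones, and he keeps playing it voluntarily. The proof is in Appendix B.

**Corollary 1.** *Suppose that at least $pn^2$ entries of $R$ are at least $r$, and that the follower's entries are i.i.d. log-concave. For any $\Theta$ and $\mu$, w.h.p. $U^{\mathrm{DSE}}/T\ge r-o(1)$ simultaneously for all $T\ge3$.*

*Proof.* Split the horizon into blocks of length 3, 4 or 5. Restart the policy for $G=\{(i,j):R_{ij}\ge r\}$ in each block. The follower optimizes each block separately, so a given type leaves $G$ for some $T$ with probability $o(1)$. By Markov's inequality, w.h.p. such types have prior mass $o(1)$. ∎

For uniform random $R$, every fixed $r<1$ qualifies w.h.p. This gives the last row of the table.

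## 4 The Limits of Fast Learning

### 4.1 The No Prediction Theorem

Consider a First-$k$ policy in the population game. Let $h\in[n]^k$ be the follower's first $k$ responses. Almost surely he then plays a single action $j^*$ in all remaining rounds. This action is a best response to the strategy that follows $h$, so for each fixed history $h'$ and action $j$,
$$\Pr(h=h',\ j^*=j)\le 1/n. \tag{1}$$

There are $n^k$ histories, so (1) alone would allow $j^*$ to be a function of $h$. Indeed, the policy of Theorem 1 achieves $j^*=j_2$ w.h.p. The next result shows that repetition is essentially the only way to make $j^*$ predictable.

**Theorem 2 (No Prediction Theorem).** *Let $L=k+1<n/2$. For each history $h$, let $g_h:[n]\to[0,1]$ satisfy $\sum_jg_h(j)\le s$. Then under every First-$k$ policy,*
$$\mathbb E\big[g_h(j^*)\,\mathbf 1\{j^*\notin h\}\big]\le\frac{L(s+2L^2)}{n-2L}.$$

For instance, suppose that after seeing $h$ the leader names $s$ actions that have not been played. A blind guess is right with probability $s/n$. For fixed $k$, hers is right with probability at most $((k+1)s+O(1))/n$. The proof is in Appendix C.1.

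**Example 2 (One round of observation against two).** Fix $T\ge3$. Suppose the leader earns 1 if the follower plays in a given set of $pn$ actions, and 0 otherwise. Under a First-1 policy, (1) bounds the probability of a winning repeated action by $p$. Theorem 2 bounds that of a winning new action by $2p+o(1)$. So she earns at most $3p+o(1)$ in each round after the first. By Theorem 1, a First-2 policy earns $1-o(1)$ in every round, however small the constant $p$ is.

**Corollary 2.** *If $R$ has i.i.d. uniform entries, then w.h.p. $U_f(2)\le 11/6+o(1)$ for every $f$ satisfying Assumption 1.*

*Proof.* Let $g(t)=\max(t-2/3,0)$. By convexity and Hoeffding's inequality, w.h.p. every mixed strategy $x$ satisfies
$$\sum_jg(U(x,j))\le\max_i\sum_jg(R_{ij})=(1/18+o(1))\,n.$$
Let $X$ and $Y$ be the leader's payoffs in the two rounds. Then
$$X+Y\le1+\min(X,Y)\le\tfrac53+g(X)\mathbf 1\{j_2=j_1\}+g(Y)\mathbf 1\{j_2\ne j_1\}.$$
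By (1), the middle term has expectation at most $1/18+o(1)$. By Theorem 2, the last has expectation at most $2/18+o(1)$. ∎

With Example 1 and Lemma 1, this gives the third row of the table.

### 4.2 A Threshold for Sparse Games

When good outcomes are rare, the follower can say little in a round without leaving them. The leader then needs more rounds.

We say that $F$ has an *exponential tail* if $c_1e^{-\lambda t}\le\Pr(X>t)\le c_2e^{-\lambda t}$ for $X\sim F$, all $t\ge0$ and some positive constants $c_1,c_2,\lambda$. Examples are the exponential and Laplace laws, and the Gumbel law of the logit model.

**Theorem 3.** *Fix $T\ge2$, and let $R\in\{0,1\}^{n\times n}$ have $\Delta=\Delta(n)$ ones in each row.*

1. *If $\Delta=o(n^{1/(T-1)})$, then $U_f(T)\le T-1+o(1)$ for every $f$ satisfying Assumption 1.*
2. *Let the entries of $C$ be i.i.d. with an exponential tail. If $\Delta\to\infty$, then $U_f(T)\ge T-1-o(1)$. If $\Delta=\omega(n^{1/(T-1)}\log n)$, then $U_f(T)=T-o(1)$.*
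3. *Let the entries of $C$ be i.i.d. Gaussian. If $\Delta\ge n^{1/D}$ and $T\ge3D+1$ for a positive integer $D$, then $U_f(T)=T-o(1)$.*

The proof is in Appendix C.2. For exponential tails, the value jumps from $T-1$ to $T$ near $\Delta=n^{1/(T-1)}$, wherever the ones of $R$ are placed.

In particular, let $\Delta=\lceil n^\beta\rceil$, where $0<\beta<1$ and $1/\beta$ is not an integer. For exponential tails, the shortest horizon at which the leader can win every round w.h.p. is exactly
$$1+\lceil1/\beta\rceil.$$
For Gaussian payoffs it lies between this number and $1+3\lceil1/\beta\rceil$.

## 5 Learning Versus Communication

The first round of our policy is little more than a message, so one might expect a menu to do as well.

A *randomized menu* asks for a report $\theta$. With probability $p_{\theta,j}$ it then plays $x_{\theta,j}$ and recommends $j$. It is incentive compatible if, for all $\theta$ and $\theta'$ (possibly equal),
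$$\sum_jp_{\theta,j}\,x_{\theta,j}\cdot C_j^\theta\ \ge\ \sum_jp_{\theta',j}\max_{j'}\,x_{\theta',j}\cdot C^\theta_{j'}.$$
Let $U^{\mathrm{RME}}$ be the leader's utility from the best such menu.

**Theorem 4.** *Fix $n$, $R$ and $f$, and let $\mu$ be uniform on the first $K$ of an i.i.d. sequence of types. As $K\to\infty$, both $U^{\mathrm{RME}}$ and $U^{\mathrm{BSE}}$ converge almost surely to $\bar r$.*

The reason is that the follower's value for a menu item does not change when his actions are relabeled. His choice can reveal which rows he likes, but not how he will respond to them. The verification round in Theorem 1 breaks this symmetry. The proof is in Appendix D.

Combining Theorem 4 with Corollary 1 gives the following.

**Corollary 3.** *Let all payoffs be i.i.d. uniform on $[0,1]$, let $\mu$ be uniform, and fix $\varepsilon>0$. If $n$ is large enough, and $|\Theta|$ is large enough given $n$, then with probability at least $1-\varepsilon$,*
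$$U^{\mathrm{DSE}}/T\ \ge\ U^{\mathrm{RME}}+\tfrac12-\varepsilon\qquad\text{for all }T\ge3.$$

## 6 Conclusion

In a large random game, a leader can obtain her first-best payoff from a fully strategic follower in three rounds. With many types, she cannot do so in two rounds, with a menu, or with a policy that does not learn. In sparse games, the horizon she needs is governed by the number of winning responses to each of her actions.

Several quantities remain undetermined. We do not know the exact two-round value in the uniform model, the exact threshold for Gaussian payoffs, or whether the logarithm in Theorem 3 is needed. Theorem 4 gives no rate in the number of types. Finally, our upper bounds concern the policies of [1], which depend only on the follower's past responses. We have not treated policies that also depend on the leader's realized actions.

## A Omitted Details for Section 2

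*Proof of Lemma 1.* We use the pseudo-dimension argument familiar from auction design [6]. A policy is a point of $\mathbb R^d$ with $d=Tn^T$. Let $u(\pi,C)\in[0,T]$ be the leader's total against $C$.

Both players' totals along a fixed response sequence are linear in $\pi$. So, for fixed $C$ and $r$, whether $u(\pi,C)>r$ is determined by the signs of at most $M=2n^{2T}$ affine functions of $\pi$. These compare the follower's totals on pairs of sequences, and the leader's totals with $r$.

For $N$ pairs $(C,r)$, these functions have at most $(cNM/d)^d$ sign patterns, where $c$ is an absolute constant. Shattering the pairs requires $2^N$ patterns. Hence the class $\{u(\pi,\cdot)\}$ has pseudo-dimension $P=O(d\log M)=O(n^T\log n)$.

For a $[0,1]$-valued class of pseudo-dimension $P$, a sample of size $O(\varepsilon^{-2}(P\log\frac1\varepsilon+\log\frac1\delta))$ makes all empirical means $\varepsilon$-accurate with probability $1-\delta$ [3]. Apply this to $u/T$, noting that $|\Theta|/P\to\infty$. ∎

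## B Omitted Details for Section 3

*Proof of Theorem 1.* Put $q=p/2$, $\eta=q^3/2$, $\ell=\lfloor\sqrt{\log n}\rfloor$ and $w=T-2$.

**Step 1: Constructing the policy.** We use the averaging argument of [16]. Call a row *heavy* if it has at least $qn$ cells in $G$. There are at least $qn$ heavy rows.

A random set of $\ell$ columns lies in $G$ along a given heavy row with probability at least $(q/2)^\ell$. So there is a rectangle $I\times J\subseteq G$ with $|J|=\ell$ and $|I|\ge qn(q/2)^\ell=n^{1-o(1)}$.

Next take any set of at least $qn/2$ heavy rows, and sample three of them independently. By Jensen's inequality, the expected number of columns in which all three cells belong to $G$ is at least $q^3n$. Samples with a repeated row contribute at most $6/q$. So some three distinct rows share at least $\lceil\eta n\rceil$ such columns. Repeating this $\ell$ times gives disjoint row triples $I_j$, indexed by $j\in J$, and column sets $A_j$ with
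$$I_j\times A_j\subseteq G,\qquad |A_j|=\lceil\eta n\rceil<n.$$

In round 1 the leader mixes uniformly over $I$. If the response is $j\in J$, she mixes uniformly over $I_j$ in round 2. If the second response lies in $A_j$, she keeps this strategy to the end. After any other first or second response, she mixes uniformly over $[n]$ to the end.

**Step 2: A change of variables.** Log-concave densities are bounded, have all moments, are closed under convolution, and have log-concave survival functions [18]. Let $\nu$ be the mean of $F$, and let $B$ bound its density.

The variables $Z_{jc}=\frac13\sum_{i\in I_j}C_{ic}$, for $j\in J$ and $c\in[n]$, are i.i.d. and log-concave. Let $Z$ denote one of them. The function $z\mapsto-\log\Pr(Z>z)$ is convex and strictly increasing on the interior of the support. Its inverse $\psi:(0,\infty)\to\mathbb R$ is therefore concave and strictly increasing, and $Z_{jc}=\psi(E_{jc})$ for i.i.d. standard exponentials $E_{jc}$. Jensen's inequality gives $\nu\le\psi(1)$.

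We claim that for $u\ge2$,
$$\psi(u+1)-\psi(u)\ \ge\ \frac{(e^{-u}/2)^{1/3}}{15Bu}. \tag{2}$$
Let $z=\psi(6u)$, $d=z-\psi(u)$ and $X\sim F$. Since $\Pr(X>z)^3\le\Pr(Z>z)=e^{-6u}$, we have $\Pr(X>z)\le e^{-2u}$. If three numbers are at most $z$ and their mean exceeds $z-d$, then all three lie in $[z-3d,z]$. Hence
$$e^{-u}=\Pr(Z>z-d)\le3e^{-2u}+(3Bd)^3,$$
which gives $d\ge(e^{-u}/2)^{1/3}/(3B)$. Concavity gives $\psi(u+1)-\psi(u)\ge d/(5u)$, and (2) follows.

**Step 3: Four likely events.** Fix $\lambda$ and $\gamma$ with $1<\lambda<1+1/w$ and $1/\lambda<\gamma<1$. Set
$$u=\log n+\gamma\log\ell,\qquad\xi=n^{-2/5},\qquad a_j=\max_{c\in A_j}E_{jc},\qquad b_j=\max_{c\notin A_j}E_{jc}.$$
Almost surely $a_j\ne b_j$. Each of the following holds w.h.p.

(a) *$\max_ja_j\ge u+1$.* This fails with probability at most $\exp(-\eta\ell^{1-\gamma}/e)$.

(b) *$\min_ja_j\ge2$.* This fails with probability at most $\ell(1-e^{-2})^{\eta n}$.

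(c) *$(a_j+wb_j)/(w+1)\le u$ for all $j$.* The variables $a_j-\log n$ and $b_j-\log n$ are independent, and each is stochastically dominated by a standard exponential. Both $\lambda/(w+1)$ and $\lambda w/(w+1)$ are below 1, so
$$\mathbb E\exp\Big(\lambda\Big(\frac{a_j+wb_j}{w+1}-\log n\Big)\Big)=O(1).$$
Markov's inequality and a union bound give failure probability $O(\ell^{1-\lambda\gamma})$.

(d) *Every response to the uniform mixture over $I$, or over $[n]$, pays the follower within $\xi$ of $\nu$.* The twelfth central moment of such a payoff is $O(|I|^{-6})$. So one of these $2n$ bounds fails with probability $O(n|I|^{-6}\xi^{-12})=n^{-1/5+o(1)}$.

**Step 4: The best response.** Assume (a)–(d), and take $n$ large enough that $\nu+\xi<\psi(2)\le\psi(u)$. By (a) and (d), the follower can obtain at least
$$\nu-\xi+(T-1)\psi(u+1).$$
By (2), $\psi(u+1)-\psi(u)\ge n^{-1/3-o(1)}>2\xi$. So he can obtain strictly more than
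$$V:=\nu+\xi+(T-1)\psi(u).$$
We now rule out three kinds of response sequence.

- If $j_1\notin J$, he gets at most $T(\nu+\xi)\le V$.
- If $j_1=j\in J$ and $j_2\notin A_j$, he gets at most $\psi(b_j)+w(\nu+\xi)$ after round 1. With the same $j_1$ and the best $j_2\in A_j$, he could instead get
$$\psi(a_j)+w\psi(\max(a_j,b_j))\ge\psi(b_j)+w\psi(a_j),$$
which is strictly more by (b).
- If $j_1=j\in J$, $j_2\in A_j$ and $b_j>a_j$, he gets at most $\nu+\xi+\psi(a_j)+w\psi(b_j)$. By concavity and (c), this is at most $V$.

Every best response therefore has $j_1=j\in J$, $j_2\in A_j$ and $a_j>b_j$. From round 3 on, he best responds to the mixture over $I_j$. Since $a_j>b_j$, that response lies in $A_j$. Thus play stays in $G$. ∎

## C Omitted Details for Section 4

### C.1 Proof of Theorem 2

The proof uses the principle behind the sampling lemma of [12]: a fresh sample rarely changes an optimum that is determined by few samples.

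**Step 1: Adding a column.** Let $C_0$ be an extra independent column with the same law as the others. A *path* is a pair $(h,j)$ with $h\in[n]^k$ and $j\in\{0,\dots,n\}$. It is *real* if $j\ne0$ and *virtual* otherwise. It *uses* the columns that appear in it, of which there are at most $L$. Its value is
$$\sum_{t\le k}\pi(h_1,\dots,h_{t-1})\cdot C_{h_t}+(T-k)\,\pi(h)\cdot C_j.$$
Rank paths by value, breaking ties by the fixed order on histories. Almost surely this ranking is strict. Let $W(C)$ be the best real path, which is the one the follower plays. Let $W_j(C)$ be the best real path that does not use $j$.

Let $C^{(i)}$ be $C$ with column $i$ replaced by $C_0$. It has the same law as $C$. Under $C^{(i)}$, real paths that do not use $i$ keep their values, and a path $(h,i)$ with $i\notin h$ takes the value of $(h,0)$. The relative ranks of these paths are preserved too, because tie-breaking depends only on $h$.

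Call $j\in[n]$ *successful* if $W(C^{(j)})=(h^j,j)$ for some history $h^j$ not containing $j$. In that case,
$$(h^j,0)\text{ is the best path, real or virtual, that does not use }j. \tag{3}$$
Since each $C^{(j)}$ has the law of $C$, the expectation in the theorem equals $\mathbb E\,\Sigma$, where
$$\Sigma=\sum_{j\text{ successful}}g_{h^j}(j).$$

**Step 2: Two cases.** Let $\mathcal A$ be the event that the best path overall is virtual, say $(h^*,0)$. On $\mathcal A$, (3) shows that every successful $j\notin h^*$ has $h^j=h^*$. Thus $\Sigma\le s+k$.

Let $\mathcal B$ be the event that $\mathcal A$ fails and some $j$ is successful. On $\mathcal B$, (3) shows that $W(C)$ uses every successful $j$. Thus $\Sigma\le L$. Outside $\mathcal A\cup\mathcal B$ we have $\Sigma=0$, so
$$\mathbb E\,\Sigma\le(s+k)\Pr(\mathcal A)+L\Pr(\mathcal B). \tag{4}$$

**Step 3: Both cases are rare.** Draw $i\in[n]$ uniformly, independently of all columns. The law of $C^{(i)}$ given $i$ does not depend on $i$, so $C^{(i)}$ and $i$ are independent.

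Suppose $\mathcal A$ holds and $i\notin h^*$. Under $C^{(i)}$, the path $(h^*,i)$ beats every real path that does not use $i$, so $W(C^{(i)})$ uses $i$. By independence, the latter event has probability at most $L/n$. Hence
$$(1-k/n)\Pr(\mathcal A)\le L/n.$$

For a matrix $C'$, let $Q(C')$ consist of the columns used by $W(C')$, together with those used by $W_j(C')$ for each column $j$ of $W(C')$. Then $|Q(C')|\le L+L^2$.

Suppose $\mathcal B$ holds, let $j$ be the least successful column, and suppose that $i$ appears in neither $h^j$ nor $W(C)$. In particular $i\ne j$. We claim that $i\in Q(C^{(i)})$.

This is clear if $W(C^{(i)})$ uses $i$. Otherwise $W(C^{(i)})=W(C)$, since both are the best real path not using $i$, and this path uses $j$. The path $(h^j,i)$ does not use $j$. By (3), under $C^{(i)}$ it beats every real path that uses neither $i$ nor $j$. So $W_j(C^{(i)})$ uses $i$, which proves the claim. Hence
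$$(1-2L/n)\Pr(\mathcal B)\le(L+L^2)/n.$$

Substituting both bounds into (4) gives
$$\mathbb E\,\Sigma\le\frac{L(s+k+L+L^2)}{n-2L}.$$
Since $k+L=2L-1\le L^2$, the theorem follows. ∎

### C.2 Proof of Theorem 3

**Part 1.** Fix a policy and $\varepsilon>0$. Call a response to $x$ *useful* if it pays the leader at least $\varepsilon$. Since $\sum_jU(x,j)=\Delta$, each $x$ has at most $s=\Delta/\varepsilon$ useful responses. So at most $s^{T-1}$ histories of length $T-1$ consist entirely of useful responses.

Take $k=T-1$. Apply (1) when the last response repeats an earlier one, and Theorem 2 when it does not. This gives
$$\Pr(\text{all $T$ responses are useful})\le\frac{(T-1)s^{T-1}}n+\frac{T(s+2T^2)}{n-2T}=o(1),$$
uniformly over policies. Thus $U_f(T)\le T-1+\varepsilon+o(1)$ for every $\varepsilon>0$.

**Tree policies.** Parts 2 and 3 use the same construction. Take a complete $b$-ary tree of depth $D$ whose nodes are distinct rows. For $b\ge2$ this needs at most $2b^D$ rows. In each internal row, *approve* $b$ of its ones and match them to its children. In each leaf row, approve $\Delta'\le\Delta$ of its ones. Let $N=b^D\Delta'$ be the number of approved leaf cells.

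The leader starts at the root, plays the current row, and moves to the child named by the response. On reaching a leaf, she plays its row in the remaining $w=T-D$ rounds. After any unapproved response she *punishes*, by mixing uniformly over $[n]$ to the end. A sequence with only approved responses is *obedient*, and it pays her $T$.

We use two facts for both payoff laws. First, by a Chernoff bound there is a constant $\kappa>0$ such that w.h.p. no punishment round pays the follower more than $\kappa$. Second, let $M$ be his largest payoff in an approved leaf cell. The location of that cell is independent of the internal rows, so
$$\text{some obedient sequence pays him at least }wM-O_P(1), \tag{5}$$
where $O_P(1)$ denotes a term bounded in probability.

**Part 2.** Rescale so that $\lambda=1$. For the first claim take $D=0$ and $\Delta'=\Delta$. W.h.p. $M>\kappa$. An unapproved response before round $T$ is then strictly worse for the follower than collecting $M$ for $T-1$ rounds and making that response last. So the leader wins the first $T-1$ rounds.

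For the second claim, $\Delta\le n$ forces $T\ge3$. Take $D=T-2$, so that $w=2$. Choose an integer
$$b=\Delta'=\rho\,n^{1/(T-1)}\log n\le\Delta,$$
where $\rho\to\infty$ and $\rho\le\log n$. The tree has $o(n)$ nodes, and $N=\rho^{T-1}n(\log n)^{T-1}$. The lower bound on the tail gives $M\ge\log N-O_P(1)$. By (5), obedience pays at least $2\log N-O_P(1)$.

Cut each disobedient sequence just after its first unapproved response. There are at most $TNn$ such prefixes. Each consists of at most $T$ distinct cells, since only a leaf row can occur twice, and then one of its two cells is approved and the other is not.

Each entry of $C$ is stochastically dominated by a standard exponential plus a constant. So a prefix pays more than $t$ with probability $O(t^{T-1}e^{-t})$ as $t\to\infty$. By a union bound, and since $\log(Nn)=\Theta(\log n)$, the best disobedient sequence pays at most
$$\log(Nn)+(T-1)\log\log n+O_P(1)=2\log N-(T-1)\log\rho+O_P(1).$$
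As $\rho\to\infty$, w.h.p. every best response is obedient.

**Part 3.** Normalize the entries to be standard Gaussian, and put $\sigma=\sqrt{2\log n}$. Take $b=\lfloor(n/2)^{1/D}\rfloor$ and $\Delta'=\lceil n^{1/D}\rceil$. The tree has at most $n$ nodes, $N=\Theta(n^{1+1/D})$, and $w\ge2D+1$. By (5), w.h.p. obedience pays at least
$$\big(w\sqrt{1+1/D}-o(1)\big)\sigma. \tag{6}$$
We use the union bound that, w.h.p., the maximum of $O(n^\alpha)$ centered Gaussians of variance at most $v$ is at most $(\sqrt{\alpha v}+o(1))\sigma$.

A sequence that first disobeys in an internal row has one of $O(n^2)$ prefixes, each with variance at most $D$. It pays at most $(\sqrt{2D}+o(1))\sigma$, which is less than (6).

Now consider a sequence that first disobeys in a leaf row. Let $S$ be its payoff before the leaf, $a$ the best approved entry of that row, and $c$ the unapproved entry played. W.h.p. $a>\kappa$ in every leaf, so the sequence pays at most $S+(w-1)a+c$.

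If $c<a$, obeying in the same leaf is strictly better. If $c\ge a$, the payoff is at most $S+\frac w2(a+c)$. As the leaf, the approved cell and the unapproved cell vary, such expressions form a family of at most $Nn$ centered Gaussians, each of variance $D+w^2/2$. So the payoff is at most
$$\Big(\sqrt{(2+1/D)(D+w^2/2)}+o(1)\Big)\sigma.$$
This is less than (6), because
$$w^2\Big(1+\frac1D\Big)-\Big(2+\frac1D\Big)\Big(D+\frac{w^2}2\Big)=\frac{w^2}{2D}-2D-1>0.$$
Hence w.h.p. every best response is obedient. ∎

## D Omitted Details for Section 5

*Proof of Theorem 4.* Playing the row with the largest mean gives $\liminf U^{\mathrm{BSE}}\ge\bar r$, by the strong law of large numbers. Since $U^{\mathrm{BSE}}\le U^{\mathrm{RME}}$, it remains to bound menus from above. As is standard in screening [17], we work with the follower's indirect utility.

Given an incentive compatible menu, define for every matrix $C$
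$$H(C)=\max_\theta\sum_jp_{\theta,j}\max_{j'}\,x_{\theta,j}\cdot C_{j'}.$$
This is a maximum of finitely many linear functions $\langle\phi,C\rangle$, where each $\phi$ is nonnegative with entries summing to 1. It is invariant under permutations of the columns of $C$.

Let $\phi_\theta=\sum_jp_{\theta,j}x_{\theta,j}e_j^\top$. Then $\langle\phi_\theta,C\rangle\le H(C)$ for all $C$, with equality at $C^\theta$ by incentive compatibility. For $\varepsilon>0$, the leader's utility from type $\theta$ therefore satisfies
$$\langle\phi_\theta,R\rangle\le H_\varepsilon(C^\theta),\qquad\text{where }H_\varepsilon(C)=\frac{H(C+\varepsilon R)-H(C)}{\varepsilon}.$$

For every menu, $H_\varepsilon$ takes values in $[0,1]$ and is $(2/\varepsilon)$-Lipschitz in the maximum norm. Empirical measures converge almost surely in the bounded Lipschitz metric [11, Sections 11.3–11.4]. So, almost surely and uniformly over menus, the leader's utility is at most $\mathbb E_fH_\varepsilon(C)+o(1)$ as $K\to\infty$.

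The function $H$ is differentiable off finitely many hyperplanes, and there $\langle\nabla H,R\rangle\in[0,1]$. Since $f$ has a density,
$$\mathbb E_fH_\varepsilon(C)=\frac1\varepsilon\int_0^\varepsilon\mathbb E_f\langle\nabla H(C+tR),R\rangle\,dt\ \le\ \langle\mathbb E_f\nabla H(C),R\rangle+\tau(\varepsilon).$$
Here $\tau(\varepsilon)$ is the largest total variation distance between the laws of $C$ and $C+tR$ for $0\le t\le\varepsilon$. It does not depend on the menu, and it tends to 0 with $\varepsilon$ because translation is continuous in $L^1$.

Both $H$ and $f$ are invariant under column permutations, so the columns of $\mathbb E_f\nabla H(C)$ are all equal. Its entries are nonnegative and sum to 1, so its inner product with $R$ is at most $\bar r$. Thus $\limsup U^{\mathrm{RME}}\le\bar r+\tau(\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎
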